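# A short proof of the quantum advantage for Pauli channel estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhou, Seif and Jiang showed that an ancilla exponentially reduces the cost of learning all eigenvalues of an $n$-qubit Pauli channel. Their main theorem consists of four lower bounds, each with its own proof. We give a short, elementary proof of the whole theorem. The three exponential bounds follow from one application of Bessel's inequality and two second-moment estimates. The bound for fully entangled protocols follows by conditioning on a single event. The argument gives $\Omega(n2^{n-k})$ measurement rounds for non-adaptive protocols with $k$ ancilla qubits and $\Omega(2^{n-k})$ rounds for adaptive ones, so it also recovers the improved exponents of later work. Both bounds allow channel concatenation while the ancilla is idle.

---

Learning the eigenvalues of a Pauli channel is a basic step in characterizing noisy hardware [1], and it is a task where entanglement provably helps. Chen, Zhou, Seif and Jiang [2] showed that $O(n2^{n-k})$ samples suffice at constant precision with a $k$-qubit ancilla. Their main result, Theorem 3 of Ref. [2], gives four converses:

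- (A) $\Omega(n2^{n-k})$ samples for non-adaptive, non-concatenating protocols;
- (B) $\Omega(2^{(n-k)/3})$ samples for adaptive, non-concatenating protocols;
- (C) $\Omega(2^{n/3})$ measurement rounds for adaptive, concatenating, ancilla-free protocols;
- (D) $\Omega(n)$ samples for fully entangled protocols.

The original proofs build on Ref. [3]. Part (A) uses Fano's inequality and a mutual-information estimate for pure inputs and rank-one measurements. Parts (B) and (C) split the Pauli operators into typical and atypical sets along each measurement record, and (C) also needs a recursion through the concatenated circuit. Part (D) uses teleportation stretching and Holevo's theorem.

Later work sharpened (B) and (C). At precision $\varepsilon$, the bound in (C) became $\Omega(2^n/\varepsilon^2)$, through a recurrence for mid-circuit states [4] and through a likelihood-ratio martingale argument [5]. Kim and Oh [6] raised (B) to $\Omega(2^{n-k}/\varepsilon^2)$. Kang, Jeon and Oh [7] extended that bound to a conditional min-entropy constraint, for $\varepsilon\le1/3$. Their proof, which combines a random sign with an orthogonality estimate in each round, is the closest to ours. A Fisher-information treatment covers the limit $\varepsilon\to0$ [8]. These arguments do not give the factor $n$ in (A) or (D).

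In this work, we prove all four parts together. The main observation is that only the last use of the channel in each round needs to be analyzed. Everything before it can be ignored, provided that it leaves the reduced state of the ancilla unchanged. One lemma then serves (A)–(C), and (C) becomes the case $k=0$ of (B). The proof needs no entropies, teleportation, random signs, circuit recursion or reduction to pure states. We also prove the upper bound, so that the separation is self-contained.

***Preliminaries.—*** Label the Hermitian $n$-qubit Pauli operators $P_a$ by $a\in\mathbb Z_2^{2n}$, with $P_0=I$. They satisfy
$$
\operatorname{Tr}(P_aP_b)=2^n\delta_{ab},\qquad P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a,
$$
where $\langle\cdot,\cdot\rangle$ is the symplectic form. At each use, a Pauli channel $\Lambda$ draws an independent *error* $x$ from a distribution $p$ and applies $P_x$. Hence
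$$
\Lambda(P_b)=\lambda_bP_b,\qquad \lambda_b=\mathbb E_{x\sim p}(-1)^{\langle b,x\rangle}. \tag{1}
$$
An estimate $\hat\lambda$ is *$\varepsilon$-accurate* if $|\hat\lambda_b-\lambda_b|\le\varepsilon$ for every $b$. We take $n\ge1$ and $0\le k\le n$, and write $M=4^n-1$.

***Comparison of measurement models.—*** A *fully entangled* protocol interleaves $N$ uses of $\Lambda$ with arbitrary operations and has unlimited quantum memory.

The other models of Ref. [2] are special cases of what we call an *idle-ancilla* protocol. Such a protocol runs for $N'$ rounds and keeps only classical information between them. Each round has three steps:

1. Prepare a state of the $n$-qubit system $S$ and a $k$-qubit ancilla.
2. Apply $\Lambda$ to $S$ one or more times, with arbitrary known channels on $S$ in between.
3. Measure both registers with a joint POVM.

The protocol is *adaptive* if these choices may depend on earlier outcomes. Its number of samples is $N\ge N'$. A *non-concatenating* protocol uses $\Lambda$ once per round, and a *concatenating ancilla-free* protocol has $k=0$.

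All protocols may use a random seed. For a POVM with a continuum of outcomes, read effects and probabilities below as densities with respect to the trace of the POVM.

***Upper bounds.—*** The following two results and their protocol come from Ref. [2]. A *stabilizer covering* $\mathsf O$ is a family of subspaces covering $\mathbb Z_2^{2(n-k)}$, on each of which the symplectic form vanishes.

**Theorem 1.** *For any stabilizer covering $\mathsf O$, a non-adaptive, non-concatenating protocol with $k$ ancilla qubits is $\varepsilon$-accurate with probability at least $1-\delta$ using $N=|\mathsf O|\,r$ samples, where $r=\lceil2\varepsilon^{-2}\ln(2\cdot4^n/\delta)\rceil$.*

*Proof.* Fix $\mathsf S\in\mathsf O$. The system–ancilla observables $P_a\otimes P_u$, for $a=(u,g)\in\mathbb Z_2^{2k}\times\mathsf S$, commute with one another. Prepare a joint eigenstate, apply $\Lambda$, and measure them all. An error $x$ multiplies the eigenvalue of $P_a\otimes P_u$ by $(-1)^{\langle a,x\rangle}$. We therefore observe this sign, whose mean is $\lambda_a$. Average over $r$ repetitions for each $\mathsf S$. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-r\varepsilon^2/2}\le4^{-n}\delta$. A union bound finishes the proof. ∎

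**Corollary 2.** *With $k$ ancilla qubits, $O\big(2^{n-k}\varepsilon^{-2}(n+\log\delta^{-1})\big)$ samples suffice.*

*Proof.* For $k=n$, one subspace suffices. Otherwise we use the standard construction behind mutually unbiased bases [9]. Put $d=2^{n-k}$. Read the $X$ part of a label in a basis of $\mathbb F_d$ over $\mathbb F_2$, and the $Z$ part in the trace-dual basis. The symplectic form on $\mathbb F_d^2$ is then $\operatorname{tr}_{\mathbb F_d/\mathbb F_2}(\alpha\beta'+\alpha'\beta)$. It vanishes on each of the $d+1$ lines through the origin, and these lines cover $\mathbb F_d^2$. ∎

***Lower bounds.—*** We now state the main theorem, with explicit constants.

**Theorem 3.** *Suppose that a protocol is $\frac12$-accurate with probability at least $\frac23$ on every $n$-qubit Pauli channel. Then*

- **(A)** *$N'\ge(n-2)\,2^{n-k}/3$ if it is a non-adaptive idle-ancilla protocol;*
- **(B)** *$N'\ge2^{n-k}/12$ if it is an adaptive idle-ancilla protocol;*
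- **(C)** *$N'\ge2^n/12$ if it is an adaptive, concatenating, ancilla-free protocol;*
- **(D)** *$N\ge2n-1$ if it is a fully entangled protocol.*

Each part implies the corresponding part of Theorem 3 of Ref. [2].

We use the test channels of Ref. [2]. Let $\Lambda_0$ draw its error uniformly from $\mathbb Z_2^{2n}$. For $a\ne0$, let $\Lambda_a$ draw it uniformly from the half of the labels with $\langle a,x\rangle=0$. By Eq. (1),
$$
\Lambda_0(\rho)=2^{-n}I\operatorname{Tr}\rho,\qquad
\Lambda_a(\rho)=\Lambda_0(\rho)+2^{-n}P_a\operatorname{Tr}(P_a\rho). \tag{2}
$$
Write $\Pr_a$ and $\mathbb E_a$ for probabilities and expectations when the protocol runs on $\Lambda_a$. Let $\hat a$ be the first nonzero label that maximizes $\hat\lambda_b$ over $b\ne0$. For $a\ne0$, put
$$
s_a=\Pr\nolimits_a[\hat a=a],\qquad q_a=\Pr\nolimits_0[\hat a=a].
$$
A bar denotes the average over the $M$ nonzero labels. Thus $\bar q=1/M$.

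The first lemma says that accuracy makes $\bar s$ large. This is immediate for errors strictly below $\frac12$, which is the case treated in the appendix of Ref. [2]. A small perturbation handles equality.

**Lemma 4.** *Under the hypothesis of Theorem 3, $s_a\ge\frac23$ for every $a\ne0$.*

*Proof.* For $0<\eta\le4^{-n}$, consider $\Lambda_a+\eta(\Lambda_a-\mathrm{id})$. This is a Pauli channel, obtained from $\Lambda_a$ by moving at most $\eta$ of probability away from the error $x=0$. Its eigenvalues are $\lambda_a=1$ and $\lambda_b=-\eta$ for $b\notin\{0,a\}$. Every $\frac12$-accurate estimate of it has $\hat\lambda_a\ge\frac12>\hat\lambda_b$, and hence $\hat a=a$.

Couple its errors with those of $\Lambda_a$ so that they differ with probability at most $\eta$ at each use. For any $T$, this gives
$$
s_a\ge\tfrac23-T\eta-\Pr\nolimits_a[\text{the run makes more than }T\text{ uses}].
$$
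Let $\eta\to0$ and then $T\to\infty$. ∎

The second lemma limits what one outcome can reveal. The input state in it may depend on $a$, which is what accommodates concatenation.

**Lemma 5.** *Let $\rho_a$, for $a\in\mathbb Z_2^{2n}$, be states of the system and a $k$-qubit ancilla with a common marginal $\operatorname{Tr}_S\rho_a=\sigma$. For $E\ge0$, put $w_a=\operatorname{Tr}[E\,(\Lambda_a\otimes\mathrm{id})(\rho_a)]$. Then*
$$
\sum_{a\ne0}(w_a-w_0)^2\le2^{n+k}\,w_0^2 .
$$

*Proof.* Let $\tau_a=\operatorname{Tr}_S[(P_a\otimes I)\rho_a]$. Since $I\pm P_a\ge0$, we have $-\sigma\le\tau_a\le\sigma$. Hence $\tau_a=\sqrt\sigma K_a\sqrt\sigma$ for some $K_a$ with $-I\le K_a\le I$. Put $F=2^{-n}(I\otimes\sqrt\sigma)E(I\otimes\sqrt\sigma)\ge0$. By Eq. (2),
$$
w_0=\operatorname{Tr}F,\qquad w_a-w_0=\operatorname{Tr}[F(P_a\otimes K_a)]\quad(a\ne0).
$$
The operators $P_a\otimes K_a$ are orthogonal in the Hilbert–Schmidt inner product, and their squared norms are at most $2^{n+k}$. By Bessel's inequality, the sum is at most $2^{n+k}\operatorname{Tr}F^2\le2^{n+k}(\operatorname{Tr}F)^2$. ∎

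*Proof of Theorem 3.* We bound $\bar s$ from above and compare with Lemma 4. The bounds (3), (5) and (7) below do not use accuracy. It suffices to prove them for each fixed value of the random seed and then average.

**Part (D).** Run the protocol on $\Lambda_0$. With probability $2^{-N}$, all $N$ errors satisfy $\langle a,x\rangle=0$. Conditioned on this event, the run is distributed exactly as a run on $\Lambda_a$. Therefore $q_a\ge2^{-N}s_a$, and
$$
\bar s\le2^N/M. \tag{3}
$$
Lemma 4 gives $2^N\ge2M/3\ge2^{2n-1}$.

**Likelihood ratios.** Consider round $i$ of an idle-ancilla protocol, and condition on the earlier outcomes. When the channel is $\Lambda_a$, let $\rho_a$ be the state just before its last use in that round. Nothing has acted on the ancilla since preparation, so its marginal does not depend on $a$. Lemma 5 therefore applies to each POVM element, with $w_a$ the probability of that outcome.

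Let $R_{a,i}=w_a/w_0$, evaluated at the observed outcome. By Lemma 5, $w_0=0$ forces $w_a=0$. So $R_{a,i}$ has conditional mean $1$ under $\Pr_0$, and $L_a=\prod_iR_{a,i}$ is the likelihood ratio of $\Pr_a$ to $\Pr_0$. Define
$$
v_a=\sum_{i=1}^{N'}\mathbb E_0(R_{a,i}-1)^2.
$$
Lemma 5 says that $\sum_{a\ne0}(R_{a,i}-1)^2\le2^{n+k}$. Since $M\ge\frac34\,4^n$,
$$
\bar v\le V:=\tfrac43\,2^{k-n}N'. \tag{4}
$$

**Part (A).** Without adaptivity the rounds are independent, so
$$
\mathbb E_0L_a^2=\prod_i\big(1+\mathbb E_0(R_{a,i}-1)^2\big)\le e^{v_a}.
$$
By Cauchy–Schwarz, $s_a=\mathbb E_0[L_a\mathbf 1_{\hat a=a}]\le\sqrt{q_ae^{v_a}}$. By Eq. (4), at most a third of the labels have $v_a>3V$, and for these we use $s_a\le1$. The average of $\sqrt{q_a}$ is at most $1/\sqrt M$, so
$$
\bar s\le\tfrac13+\sqrt{e^{3V}/M}. \tag{5}
$$
Lemma 4 gives $e^{3V}\ge M/9\ge4^{n-2}$. As $\ln4>\frac43$, this proves (A).

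**Parts (B) and (C).** Let $\phi(\ell)=(\max\{1-\ell,0\})^2$. Take a number $\ell\ge0$ and a random variable $R\ge0$ with mean $1$, and put $m=\min\{\ell,1\}$. Since $\phi$ is non-increasing, $\phi(\ell R)\le\phi(mR)\le(1-mR)^2$. Therefore
$$
\mathbb E\,\phi(\ell R)\le(1-m)^2+m^2\,\mathbb E(R-1)^2\le\phi(\ell)+\mathbb E(R-1)^2. \tag{6}
$$
Apply this in round $i$, conditionally on the past, with $\ell=\prod_{j<i}R_{a,j}$ and $R=R_{a,i}$. Summing over the rounds and using $\phi(1)=0$ gives $\mathbb E_0\phi(L_a)\le v_a$. Hence
$$
s_a-q_a=\mathbb E_0[(1-L_a)\mathbf 1_{\hat a\ne a}]\le\mathbb E_0\sqrt{\phi(L_a)}\le\sqrt{v_a}.
$$
Averaging over $a$,
$$
\bar s\le1/M+\sqrt V. \tag{7}
$$
Since $M\ge3$, Lemma 4 gives $V\ge\frac19$. This is (B), and (C) is the case $k=0$. ∎

Several steps have precedents. For an input independent of $a$, the estimate in Lemma 5 appears in rank-one form in Ref. [2], and Refs. [6, 7] prove variants. Conjugating by the square root of a marginal is familiar from leftover hashing [10]. Using a second moment in place of Fano's inequality is standard in statistics [11]. Equation (6) gives an elementary version of a classical principle, that conditional divergences averaged under one hypothesis control total variation [12]. Part (D) combines the view of noise as a classical mixture [13] with a counting step like that in Nayak's bound [14]. Our contribution is the form of Lemma 5 with $a$-dependent inputs, and the short route from these ideas to all four bounds.

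***Applications in quantum benchmarking.—*** Reference [2] suggests a hybrid benchmarking scheme that applies random gate sequences to the system while storing $0<k<n$ ancilla qubits. It uses both an ancilla and concatenation, so the exponential bounds of that paper do not cover it. It is, however, a non-adaptive idle-ancilla protocol. By Theorem 3(A), such a scheme needs $\Omega(n2^{n-k})$ rounds to be accurate on every Pauli channel, whatever its sequence lengths. Our test channels are far from the identity, so this conclusion does not apply under a promise of weak noise.

The idle-ancilla condition cannot be dropped from a bound on rounds. If the intermediate channels may act on the ancilla, then $O(\log n)$ ancilla qubits and $\tilde O(n^2)$ measurements suffice at constant precision [5].

***Summary and outlook.—*** All four lower bounds compare the probability of the answer $a$ under $\Lambda_a$ with its probability under complete depolarization. Conditioning on the errors makes this comparison for arbitrary protocols, and Bessel's inequality makes it for a bounded, idle ancilla. The Appendix extends the proof to every precision $\varepsilon\le\frac12$.

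The argument does not decide whether adaptivity can remove the factor $n$ in (A) when $n-k$ is large. It also does not cover the mid-circuit measurements allowed in Ref. [4], which lie outside the models of (A)–(C). It would be useful to have an equally short proof in that setting.

## Appendix: Lower bounds at arbitrary precision

This extension is not needed for Theorem 3. It shows that the same proof yields the $\varepsilon^{-2}$ scaling found for this and related tasks in Refs. [4–7, 15].

**Theorem 6.** *Let $0<\varepsilon\le\frac12$, and suppose that a protocol is $\varepsilon$-accurate with probability at least $\frac23$ on every Pauli channel. Then (A)–(C) of Theorem 3 hold with their right-hand sides divided by $4\varepsilon^2$. A fully entangled protocol needs $N\ge\ln(4M/9)/(4\varepsilon^2)$.*

*Proof.* Put $\theta=2\varepsilon$. For $a\ne0$, use the test channel $\Lambda_a^\theta=(1-\theta)\Lambda_0+\theta\Lambda_a$, whose error distribution is $4^{-n}(1+\theta(-1)^{\langle a,x\rangle})$.

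In Lemma 4, use the perturbation $\Lambda_a^\theta+\eta(\Lambda_a-\mathrm{id})$. Its eigenvalues are $2\varepsilon$ at $a$ and $-\eta$ at every other nonzero label. An $\varepsilon$-accurate estimate again has $\hat a=a$, and the same coupling gives $s_a\ge\frac23$.

In Lemma 5, each difference $w_a-w_0$ gains a factor $\theta$. We may therefore replace $V$ by $\theta^2V$ in Eqs. (4), (5) and (7). This proves the claims for (A)–(C).

For a fully entangled protocol, the output distribution conditioned on the errors $x_1,\dots,x_N$ does not depend on the channel. The likelihood ratio of the errors is $\prod_j(1+\theta(-1)^{\langle a,x_j\rangle})$. Under $\Pr_0$, its second moment is $(1+\theta^2)^N\le e^{\theta^2N}$. Cauchy–Schwarz gives $s_a\le\sqrt{q_ae^{\theta^2N}}$, and averaging over $a$ gives $\frac23\le\sqrt{e^{\theta^2N}/M}$. ∎

At constant failure probability, the non-adaptive bound matches Corollary 2 in $n$, $k$ and $\varepsilon$ up to a constant factor for $n\ge3$. The fully entangled bound matches the case $k=n$.
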